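\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\po}{\mathrel{\mathtt{po}}}
\newcommand{\rf}{\mathrel{\mathtt{rf}}}
\newcommand{\sw}{\mathrel{\mathtt{sw}}}
\newcommand{\hb}{\mathrel{\mathtt{hb}}}
\newcommand{\src}{\mathit{src}}
\newcommand{\init}{\mathtt{init}}
\newcommand{\Pub}{\mathit{Pub}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\lift}{{\hat\gamma}}
\newcommand{\Swap}{\textsc{Swap}}
\newcommand{\Explore}{\textsc{Explore}}
\newcommand{\kw}[1]{\ \mathbf{#1}\ }

\title{Model Checking Relaxed Loads and Stores under\\
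Access-Preserving Compilation in Polynomial Time per Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a model checking algorithm for terminating programs built from the
relaxed, release, and acquire loads and stores of C/C++, in the presence of load
buffering. It finds every \emph{weak trace} (program order and read-from
relation) that can result from an access-preserving compiler followed by
dependency-respecting hardware, such as POWER or ARM. The compiler may reorder
accesses and remove arbitrary false dependencies, but may not add or delete
accesses. The algorithm treats threads as black boxes and lists weak traces
without repetition and with polynomial delay, keeping a table of those it has
found. It may list traces that no such compiler produces, but all of them are
consistent, and we prove two guarantees against out-of-thin-air values. On
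Release-Acquire programs it lists exactly the Release-Acquire weak traces. We also
prove that the restriction on compilers cannot be dropped. If a compiler may in
addition eliminate redundant loads, or introduce unused ones, then the failures it
exposes cannot be found in time polynomial in the size of the program and its
number of consistent weak traces, unless $\mathrm{P}=\mathrm{NP}$. This lower bound
does not depend on how thin-air values are excluded. Read-modify-writes and fences
are not treated.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A concurrent program may fail in one execution out of millions, and ordinary
testing is unlikely to meet that execution. \emph{Stateless model checking}
(SMC)~\cite{godefroid} searches for it by running a terminating program many times
under the control of the checker. \emph{Dynamic partial order
reduction}~\cite{dpor} limits the number of runs by grouping executions into
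classes and visiting few members of each. For the Release-Acquire (RA) fragment of
C/C++11, Abdulla, Atig, Jonsson, and Ngo~\cite{tracer} let a class be a \emph{weak
trace}, which records only the program order $\po$ and the read-from relation
$\rf$, and showed how to spend polynomial time on each. They closed by asking
whether their way of swapping reads with postponed writes could be adapted to
speculated events, so as to handle \emph{relaxed} accesses.

\begin{figure}[t]
\centering
\begin{tabular}{l|l|l||l}
$t_1$, version (a) & $t_1$, version (b) & $t_1$, version (c) & $t_2$\\ \hline
$\mathtt a:=x$ & $\mathtt a:=x$ & $\mathtt a:=x$ & $\mathtt b:=y$\\
$y:=1$ & $\mathbf{if}\ \mathtt a=1\kw{then}y:=\mathtt a\kw{else}y:=1$
 & $y:=\mathtt a$ & $x:=\mathtt b$
\end{tabular}
\caption{Three programs $t_1\parallel t_2$. All accesses are relaxed, and
initially $x=y=0$.}
\label{fig:lb}
\end{figure}

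Figure~\ref{fig:lb} shows what is new about relaxed accesses. In each of the three
programs, the outcome $\mathtt a=\mathtt b=1$ requires a cycle in
${\po}\cup{\rf}$, a pattern known as \emph{load buffering}. In~(a), a processor can
produce the outcome by performing the store before the load. In~(b), the store
appears to depend on the load, but a compiler can turn (b) into~(a). In~(c), the
value $1$ would come \emph{out of thin air}. The weak trace is the same in all three
cases, so no test on a single trace separates (b) from~(c)~\cite{batty15}.

Existing checkers respond in three ways. Some forbid all cycles in
${\po}\cup{\rf}$~\cite{genmc,trust}, and so miss the outcome of~(a). Some follow the
syntactic dependencies of the given code~\cite{power,hmc}, and so miss it in the
source code of~(b). Others speculate on values or relate several executions to each
other~\cite{cds,wmc,xmm}. As far as we know, no checker of this last kind has a
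polynomial bound on its time per trace. The challenge is to obtain such a bound
while covering all ways of removing false dependencies, although it is coNP-hard to
recognize even one false dependency.

In this paper, we meet this challenge for programs made of relaxed, release, and
acquire loads and stores. Our algorithm has a single operation, a \emph{swap}. A
swap takes a complete weak trace, gives one read a new source, and runs the rest of
that thread again. It succeeds if the thread repeats those of its writes that other
threads have read, and if no write that has been made visible becomes invisible
again. The algorithm starts from the trace in which the threads do not communicate,
and applies swaps until no new trace appears. It never computes a dependency.

The main difficulty is completeness. A trace admits only quadratically many swaps,
and in each of them the later reads of the thread get their sources by a greedy
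rule. The algorithm does not know the compiled program, the order in which the
hardware performs its accesses, or the coherence order. We show that it can
nevertheless follow any execution of the compiled program. The greedy rule preserves
the part of that execution which has already been reproduced, and further swaps
repair its other choices. Both steps rely on the fact, central to~\cite{tracer},
that consistency of a weak trace can be decided by saturation.

In summary, we prove the following.
\begin{enumerate}
\item The algorithm lists every weak trace that an access-preserving compiler and
dependency-respecting hardware can produce together. It lists no trace twice and
has polynomial delay (Theorem~\ref{thm:main}).
\item Every listed trace is consistent and respects value invariants. For programs
without write-read races on relaxed accesses, the listed traces are exactly the RA
weak traces (Theorems~\ref{thm:inv} and~\ref{thm:drf},
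Corollary~\ref{cor:ra}). In general the list may contain traces that no such compiler
produces. This is unavoidable unless $\mathrm{P}=\mathrm{NP}$
(Proposition~\ref{prop:exact}).
\item If the compiler may also eliminate a load after a load, eliminate a load after
a store, or introduce an unused load, then polynomial time per trace is impossible
unless $\mathrm{P}=\mathrm{NP}$. For deterministic checkers that treat threads as
black boxes, it is impossible unconditionally (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus a semantics for relaxed atomics that admits only consistent traces cannot
validate both reordering and redundant load elimination and also be explorable in
polynomial time per trace, unless $\mathrm{P}=\mathrm{NP}$. It is known that one can
give up load-store reordering instead~\cite{rc11,genmc}. The first two results show
that one can keep it if accesses are preserved.

Like the formal development of~\cite{tracer}, ours has no read-modify-writes or
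fences. Our algorithm stores the traces it has found, so it does not run in
polynomial space.

\section{Basic Notation}

For a binary relation $R$, we write $R^+$ for its transitive closure, $R^*$ for its
reflexive transitive closure, and $R^?$ for its reflexive closure. Composition is
written $R_1;R_2$, and $[A]$ is the identity relation on the set $A$. When several
traces are under discussion, a subscript says which one a relation or function
belongs to.

\section{Model}
\label{sec:model}

\paragraph{Programs.}
A program $\prog$ is a finite set of threads that communicate through shared
variables. The variables range over a finite domain and are initially $0$. An
\emph{access} is a read (load), whose mode is \emph{relaxed} or \emph{acquire}, or a
write (store), whose mode is \emph{relaxed} or \emph{release}. Threads are
deterministic. The accesses that a thread has performed, with their values, determine
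whether it terminates and otherwise determine the kind, variable, and mode of its
next access, as well as its value if it is a write. A \emph{run} of a thread is a
sequence of accesses from its start to its termination, in which reads return
arbitrary values. We assume that run lengths are bounded, and let $n$ be the sum of
the bounds of all threads.

\paragraph{Events.}
An \emph{event} is an access in a run. The $j$th access of thread $t$ to variable
$x$ has the \emph{name} $\langle t,x,j\rangle$, and $j$ is its \emph{index}. Events
of different runs are identified by their names. Since we count accesses per
variable, names survive the reordering of accesses to different variables. The
\emph{label} of an event consists of its kind, mode, and value. Its \emph{shape}
consists of its name, kind, and mode. Each variable $x$ also has an
\emph{initializer} $\init_x$, a write of $0$ that belongs to no thread.

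\paragraph{Traces.}
A \emph{partial trace} consists of a prefix of a run for each thread, and a
\emph{source} $\src(r)$ for each read $r$. The source is an initializer or a write of
the partial trace, with the same variable and value as $r$. If it is in the thread of
$r$, it precedes $r$. For a write $w$ we put $\src(w)=w$. A \emph{trace} is a partial
trace in which all threads have terminated. All our traces are weak: they contain no
coherence order.

The relation $\po$ orders the events of each thread, and $\rf$ relates each source
other than an initializer to its reads. The relation $\sw$ consists of the $\rf$ edges
from release writes to acquire reads, and ${\hb}=({\po}\cup{\sw})^+$. A trace is
\emph{acyclic} if ${\po}\cup{\rf}$ is acyclic.

\begin{definition}
\label{def:cons}
A \emph{coherence order} $<$ totally orders the writes to each variable $x$, with
$\init_x$ first. An event $b$ is \emph{correct} for $<$ if every event $a$ on the same
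variable with $a\hb b$ satisfies $\src(a)\le\src(b)$, with strict inequality if $b$ is a
write. A partial trace is \emph{consistent} if $\hb$ is irreflexive and some coherence
order, called a \emph{witness}, makes all events correct.
\end{definition}

These are the coherence requirements of C/C++~\cite{batty11}. As in C++20, later
writes of the releasing thread do not extend synchronization. A partial trace is
\emph{RA-consistent} if it is consistent when all writes are taken to be releases and
all reads to be acquires~\cite{taming,tracer}.

Consistency is decided by saturation~\cite{tracer,tunc}. Compute $\hb$, draw an edge
for each inequality that Definition~\ref{def:cons} demands (omitting those of the form
$w\le w$), and test for a cycle. This takes $O(n^3)$ time.

\paragraph{Compilers.}
Following \v{S}ev\v{c}\'{\i}k~\cite{sevcik}, we describe a compiler by its effect on
runs. Two events $a\po b$ form a \emph{fixed pair} if they access the same variable,
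or $a$ is an acquire, or $b$ is a release.

\begin{definition}
A program $\prog'$ is a \emph{reordering} of $\prog$ if it has the same threads, and
each run of a thread in $\prog'$ is a permutation of a run of that thread in $\prog$
that keeps the order of the fixed pairs of the latter. A compiler is
\emph{access-preserving} if its output is a reordering of its input.
\end{definition}

The permutation may differ from run to run, and the code of $\prog'$ is arbitrary.
The definition therefore covers algebraic simplification, merging and splitting of
branches, and every other rewriting that preserves the runs of a thread, combined in any
way with exchanges of adjacent accesses that are not a fixed pair.

\begin{lemma}
\label{lem:corr}
Let $\prog'$ be a reordering of $\prog$. For each run $\rho$ of a thread in $\prog$,
that thread has a run $\rho'$ in $\prog'$ with the same events and labels, in which the
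fixed pairs of $\rho$ keep their order.
\end{lemma}
\begin{proof}
Run the thread of $\prog'$, letting each read return the value of the read of the same
name in $\rho$, or $0$ if there is none. The resulting run $\rho'$ is a permutation, as
in the definition, of a run $\rho''$ of $\prog$. Reads of the same name in $\rho$ and
$\rho''$ have the same value. Since the thread is deterministic, $\rho''=\rho$.
\end{proof}

\paragraph{Hardware.}
A write of a thread is \emph{shared} in a partial trace if it is the source of a read
of another thread. A processor may let a write become visible before an earlier read
is resolved, provided that the write does not depend on the read.

\begin{definition}
\label{def:dep}
Let $\gamma$ be a consistent trace and $w_1,\dots,w_p$ an enumeration of its shared
writes. A read $r\po w_j$ is \emph{late for} $w_j$ if its source is a write $w_i$ of
another thread with $i\ge j$. The trace $\gamma$ is \emph{dependency-respecting} if
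some enumeration satisfies the following for all $j$.
\begin{itemize}
\item[(D1)] The reads that are late for $w_j$ are relaxed, and there are none if $w_j$ is
a release.
\item[(D2)] Replay the thread of $w_j$. Let the reads that are late for $w_j$ return
arbitrary values, and let every other read return the value of its source in $\gamma$,
where a source in the same thread has the value it gets in the replay. Then the events
up to and including $w_j$ have the same shapes as in $\gamma$, in the same order, and
$w_j$ has the same value.
\end{itemize}
\end{definition}

Every acyclic consistent trace is dependency-respecting, since a topological
enumeration has no late reads. So are the executions of the intermediate model IMM,
which Podkopaev et al.~\cite{imm} prove to include the behaviors of POWER, ARMv7, and
ARMv8 under the standard instruction mappings.

\begin{proposition}
The trace of an IMM-consistent execution without read-modify-writes and fences is
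dependency-respecting.
\end{proposition}
\begin{proof}
IMM requires coherence for a happens-before relation that contains our $\hb$, so the
trace is consistent. It also requires acyclicity of a relation that contains
$\mathtt{rfe}$, $[\mathtt R^{\mathrm{acq}}];{\po}$, ${\po};[\mathtt W^{\mathrm{rel}}]$, and
\[
[\mathtt R];\bigl(\mathtt{data}\cup\mathtt{ctrl}\cup(\mathtt{addr};{\po^?})
\cup\mathtt{rfi}\bigr)^+;[\mathtt W].
\]
Here $\mathtt{rfe}$ and $\mathtt{rfi}$ are the read-from edges between and within
threads, and $\mathtt{ctrl}$ extends to all events after the branch. Enumerate the shared
writes along a linear extension of this relation. A read $r$ that is late for $w_j$ is
then not related to $w_j$, which gives (D1). It also means that no chain of register
dependencies and $\mathtt{rfi}$ edges leads from $r$ to a branch condition or an address
up to $w_j$, or to the value of $w_j$. By induction along the replay, everything not
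reached by such a chain keeps its value. This gives (D2).
\end{proof}

\paragraph{Realizable Traces.}
Let $\gamma$ be a trace of a reordering of $\prog$. Its \emph{lifting} $\lift$ is the
trace of $\prog$ obtained by undoing the permutation of each run and keeping all sources.
A trace of $\prog$ is \emph{realizable} if it is the lifting of a dependency-respecting
trace of some reordering of $\prog$. These are the traces that our checker must find.

\section{Grounded Semantics}
\label{sec:grounded}

This section defines the \emph{grounded} traces, which bound from above what our checker
reports, and proves two guarantees against thin-air values for them.

\subsection{Grounded Traces}

\begin{definition}
The \emph{frozen prefix} of a thread in a partial trace $\tau$ consists of its events up
to and including its last shared release write. It is empty if there is no such write. An
event is \emph{published} if it is a shared write or lies in a frozen prefix. We write
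$\Pub(\tau)$ for the set of published events.
\end{definition}

\begin{lemma}
\label{lem:past}
If $a\hb b$ in a partial trace and $b$ belongs to thread $t$, then $\src(a)$ is an
initializer, a write of $t$, or a published write.
\end{lemma}
\begin{proof}
If $\src(a)$ is in a thread other than that of $a$, it is shared. Otherwise it is an
initializer or $\src(a)\po^*a$. In the last case, if $a$ is not in $t$, then the path to $b$
leaves the thread of $a$ through a shared release write at or after $a$. So $\src(a)$ is in
a frozen prefix.
\end{proof}

The \emph{isolated trace} $\tau_0$ is the trace in which each read takes the latest earlier
write of its own thread to that variable, or the initializer if there is none. It is
consistent.

\begin{definition}
For consistent traces $\tau$ and $\sigma$, we write $\tau\to\sigma$ if
$\Pub(\tau)\subseteq\Pub(\sigma)$ and there is a thread $t$ such that $\sigma$ has the same
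runs and sources as $\tau$ outside $t$, and the run of $t$ in $\sigma$ begins with its frozen
prefix in $\tau$, with the same sources. A trace $\tau$ is \emph{grounded} if
$\tau_0\to^*\tau$.
\end{definition}

A published write keeps its value in a step, since either the write or one of its readers is
in the unchanged part.

\subsection{Properties of the Grounded Semantics}

\paragraph{Invariants.}
An \emph{invariant} $I$ assigns to each variable a set of values that contains $0$. An event
\emph{satisfies} $I$ if its value is in the set of its variable. A thread \emph{preserves} $I$
if, in each of its runs, every write satisfies $I$ unless some earlier read does not.

\begin{theorem}
\label{thm:inv}
Let $\mathcal T$ be a set of threads that preserve $I$, and let $\tau$ be a grounded trace in
which the writes of all other threads satisfy $I$. Then all events of $\tau$ satisfy $I$.
\end{theorem}
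\begin{proof}
Let $\tau_0\to\dots\to\tau_m=\tau$. A write outside $\mathcal T$ that is shared in some
$\tau_i$ stays published, and so has the same value in $\tau$. Hence it satisfies $I$. We show
by induction on $i$ that the events of $\mathcal T$ in $\tau_i$ satisfy $I$. Consider a thread
$t\in\mathcal T$ that changed in the step to $\tau_i$, or any $t\in\mathcal T$ if $i=0$. The
source of a read of $t$ is an initializer, a shared write outside $\mathcal T$, an unchanged
write of another thread of $\mathcal T$, or an earlier write of $t$. The first three satisfy
$I$, so induction along the run of $t$ applies. Thus all writes of $\tau$ satisfy $I$, and
so do all reads.
\end{proof}

Taking $\mathcal T$ to be all threads gives the usual criterion~\cite{jeffrey,promising}, which
excludes the outcome of Figure~\ref{fig:lb}(c). The general form says more: threads that only
copy values cannot obtain a value merely because another thread would have written it in a
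different execution.

\paragraph{Race Freedom.}
A \emph{race} is a pair of a write and a read of the same variable, in different threads,
that are unordered by $\hb$ and of which at least one is relaxed. Here $\hb$ is computed from
the actual modes. A program is \emph{race-free} if none of its RA-consistent traces has a race.

\begin{theorem}
\label{thm:drf}
Every grounded trace of a race-free program is RA-consistent.
\end{theorem}
\begin{proof}
Call a consistent partial trace \emph{synchronized} if ${\rf}\subseteq{\hb}$. Then
${\hb}=({\po}\cup{\rf})^+$, so it is acyclic and RA-consistent.

First, every acyclic consistent trace is synchronized. Otherwise, sort its events
topologically, and let $r$ be the first read with an edge $w\rf r$ outside $\hb$. The two
events are in different threads and one is relaxed. The events before $r$ form a synchronized
partial trace. Add $r$ to it with a new source: the greatest write, in a witness order, among
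the initializer and the writes that are $\hb^*$-before an earlier event of the thread of $r$.
The result is RA-consistent, and $w$ and $r$ are unordered in it. Complete it by placing each
further write last in the witness and letting each further read take the last write. This gives
an RA-consistent trace with a race, a contradiction.

Second, suppose that $\tau$ is synchronized and $\tau\to\sigma$ changes thread $t$. Each shared
write of $t$ in $\tau$ is $\hb$-before an event of another thread, so it lies in the frozen
prefix. Hence no $\po$ or $\rf$ edge of $\sigma$ leaves the part of $t$ that follows this
prefix. Edges inside that part go forward, and the rest of $\sigma$ is part of $\tau$. So
$\sigma$ is acyclic, and therefore synchronized. Since $\tau_0$ is synchronized, all grounded
traces are.
\end{proof}

\section{Exploration Algorithm}
\label{sec:alg}

We describe the algorithm, bound its cost, give an example, and then state its properties.

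\subsection{Algorithm}

The main procedure $\Explore$ (Algorithm~\ref{alg:explore}) searches the traces that can be
reached from $\tau_0$ by swaps.

\begin{algorithm}[t]
put $\tau_0$ in the table and in the queue\;
\While{the queue is not empty}{
  remove a trace $\tau$ from the queue and output it\;
  \For{each read $r$ of $\tau$ and each write or initializer $w$ on the variable of $r$}{
    \If{$\Swap(\tau,r,w)$ returns a trace $\sigma$ that is not in the table}{
      put $\sigma$ in the table and in the queue\;}}}
\caption{$\Explore(\prog)$}
\label{alg:explore}
\end{algorithm}

\begin{algorithm}[t]
\KwIn{a consistent trace $\tau$, a read $r$ of thread $t$, and a new source $w$.}
\lIf{$r\in\Pub(\tau)$ or $r\po w$}{fail}\label{ln:guard}
$\pi\gets\tau$ without the events of $t$ after $r$; the shared writes among them stay as
pending\;
give $r$ the source $w$ and its value; fail if $\pi$ is inconsistent\;
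$U\gets$ the writes outside $t$ that are published in $\tau$ or in $\pi$\;
\While{$t$ has a next access $e$}{
  \uIf{$e$ has the name of a pending write}{
     fail unless $e$ has the same label; append that write to $t$\;\label{ln:match}}
  \uElseIf{$e$ is a write}{append $e$ to $t$\;}
  \Else{list the available writes for $e$ in a fixed order\;
     if the source of $e$ in $\tau$ is on the list, move it to the front\;\label{ln:keep}
     append $e$ with the first source that leaves $\pi$ consistent; fail if there is none\;}
  fail if $\pi$ is inconsistent\;}
\lIf{a write is still pending or $\Pub(\tau)\not\subseteq\Pub(\pi)$}{fail}\label{ln:final}
\Return $\pi$\;
\caption{$\Swap(\tau,r,w)$}
\label{alg:swap}
\end{algorithm}

The procedure $\Swap$ (Algorithm~\ref{alg:swap}) cuts the thread $t$ of $r$ after $r$ and
runs it again. Other threads may read writes of the removed part. These writes remain in
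$\pi$ as \emph{pending} writes of $t$, unrelated by $\po$ to any event, until $t$ performs them
again. They are relaxed, because $r$ is outside the frozen prefix. Our definitions and
Lemma~\ref{lem:past} apply unchanged in the presence of pending writes.

A write is \emph{available} for a read of $t$ if it is on the same variable and is the
initializer, a member of $U$, or a write that $t$ has already performed. Line~\ref{ln:keep}
applies when $\tau$ has a read with the name of $e$, and makes that read keep its source
whenever this is consistent.

\subsection{Complexity}
\label{sec:cost}

A call of $\Swap$ runs one thread once. It tries at most $n+1$ sources for each of at most $n$
reads, so its consistency tests take $O(n^5)$ operations. Each trace causes at most $n(n+1)$
calls. If the table is a trie, an operation on it takes time linear in the encoding of one
trace, however large the table is.

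\subsection{Example}

Consider Figure~\ref{fig:lb}(b). In $\tau_0$ both reads return $0$, thread $t_1$ writes $y:=1$,
and $t_2$ writes $x:=0$. A first swap lets $t_2$ read from $y:=1$, after which it writes $x:=1$.
A second swap lets $t_1$ read from $x:=1$. Now $y:=1$ is shared and becomes pending. The thread
takes the other branch and writes $1$ to $y$ again, so the swap succeeds with
$\mathtt a=\mathtt b=1$. Had that branch written $2$, the swap would have failed at
line~\ref{ln:match}. In Figure~\ref{fig:lb}(c), no swap ever produces a value other than $0$.

\subsection{Properties of the Algorithm}

\begin{theorem}
\label{thm:main}
For every program $\prog$ of Section~\ref{sec:model}, $\Explore(\prog)$ terminates and has the
following properties.
\begin{description}
\item[Soundness.] Every trace that it outputs is grounded, and in particular consistent.
\item[Efficiency.] It outputs no trace twice. Between two outputs, and after the last, it
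performs $O(n^2)$ runs of single threads, $O(n^2)$ table operations, and $O(n^7)$ other
operations.
\item[Completeness.] It outputs every realizable trace.
\end{description}
\end{theorem}

Soundness holds because $\tau\to\sigma$ whenever $\Swap(\tau,r,w)$ returns $\sigma$.
Efficiency follows from the use of the table and Section~\ref{sec:cost}. Different swaps may
compute the same trace, and the cost of this is included in the bound. Termination follows
since there are finitely many traces. Completeness is proved in the next section.

An RA-consistent trace is acyclic and consistent, hence realizable. With
Theorem~\ref{thm:drf} we obtain the following.

\begin{corollary}
\label{cor:ra}
On a race-free program, and in particular on a program without relaxed accesses, $\Explore$
outputs exactly the RA-consistent traces.
\end{corollary}

\section{Completeness}
\label{sec:complete}

Fix a reordering $\prog'$ of $\prog$ and a dependency-respecting trace $\gamma$ of $\prog'$,
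with witness $<$ and enumeration $w_1,\dots,w_p$. We show that swaps lead from $\tau_0$ to
$\lift$. We first build $\gamma$ through a sequence of partial traces of $\prog'$, called
plans. We then show that the algorithm, which sees only $\prog$, reaches a complete trace
around each plan.

\subsection{Plans}

The order of the events in $\prog$ may change from swap to swap. The following relation will
contain all the $\hb$ constraints that can arise in this way. For events $a,b$ of $\gamma$ on
the same variable, let $a\lhd b$ if $a\po_\gamma b$, or if there are a release write $u$ and an
acquire read $q$ in different threads with
\[
a\hb_\lift^* u,\qquad \src_\gamma(q)=u,\qquad q\po_\gamma^* b .
\]
Merge consecutive $\po$ edges on the path from $a$ to $u$. Each of them then ends in a release
and is a fixed pair. So $a\lhd b$ implies $a\hb_\gamma b$, and therefore
\begin{equation}
\label{eq:order}
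a\lhd b\quad\text{implies}\quad\src_\gamma(a)\le\src_\gamma(b),
\text{ strictly if $b$ is a write.}
\end{equation}

Let $T$ be a partial trace of $\prog'$ in which the sequence of shapes of each thread is a
prefix of its sequence in $\gamma$. An event $e$ of $T$ is \emph{settled} if
$\src_T(e)=\src_\gamma(e)$. A read of $T$ whose source is in another thread \emph{contributes}
that source and, if the source is a release, all its $\po_\lift$-predecessors. Let $K(T)$ be
the set of contributed events. It is contained in $T$, since the $\po_\lift$-predecessors of a
release are also $\po_\gamma$-predecessors.

\begin{definition}
Such a partial trace $T$ is a \emph{plan} if
\begin{itemize}
\item[(P1)] $\src_T(e)\le\src_\gamma(e)$ for all events $e$ of $T$;
\item[(P2)] all acquire reads are settled, and all events of $K(T)$ are settled and have the
same labels as in $\gamma$;
\item[(P3)] $\src_T(a)\le\src_T(b)$ for all events $a\lhd b$ of $T$.
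\end{itemize}
\end{definition}

If a release $u$ is shared in a plan $T$, then every $a\hb_\lift^*u$ lies in $K(T)$. Indeed, the
$\po_\lift$-predecessors of $u$ do. They are settled, so an $\sw$ edge that enters one of them
from another thread starts at a release that is again shared in $T$, and we can repeat the
argument. As acquire reads are settled, we get
\begin{equation}
\label{eq:cases}
a\lhd b\quad\text{implies}\quad a\po_\gamma b\ \text{ or }\ a\in K(T)
\end{equation}
whenever $b$ is in $T$, or is a relaxed read that comes next in its thread. In both cases $a$
is in $T$.

\begin{lemma}
\label{lem:plans}
There is a sequence of plans from the empty one to $\gamma$ in which each plan $T$ and its
successor $T'$ satisfy $K(T)\subseteq K(T')$, coincide outside one thread $t$, and differ by
one of the following:
\begin{enumerate}
\item a write is appended to $t$;
\item a read is appended to $t$, with an initializer or a write of $T$ as source;
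\item one unsettled read of $t$ gets a new source, which may change values in $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
We specify the events and sources of each plan. The values are obtained by replaying each
thread, giving a source in another thread its value in $\gamma$. Call a read \emph{$j$-ready} if
its source in $\gamma$ is an initializer, a write of its own thread, or one of $w_1,\dots,w_j$.
There are $p$ phases. After phase $j$, the current plan $T$ satisfies:
\begin{itemize}
\item[$(*_j)$] $T$ contains $w_1,\dots,w_j$, its $j$-ready reads are settled, and each event of
$K(T)$ is contributed by a $j$-ready read.
\end{itemize}
The empty plan satisfies $(*_0)$. Phase $j$ consists of an extension and some sweeps.

\emph{Extension.} Append events of the thread of $w_j$, one at a time, until $T$ contains $w_j$.
A $(j-1)$-ready read gets its source in $\gamma$. Any other read $b$ is late for $w_j$, and so is
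relaxed. It gets a provisional source, the greatest among the initializer and the writes
$\src_T(a)$ with $a\lhd b$. By \eqref{eq:order} and (P1), this is at most $\src_\gamma(b)$.
Condition (P3) holds for a provisional source by its choice, and for a settled event by
\eqref{eq:order} and (P1).

A provisional source $\src_T(a)$ adds nothing to $K(T)$. By \eqref{eq:cases} there are two
cases. If $a$ is in the thread of $b$, then $b$ contributes no more than $a$. If $a\in K(T)$,
then $\src_T(a)$ is an initializer or lies in $K(T)$, and $K(T)$ contains the
$\po_\lift$-predecessors of its releases. So the extension preserves $(*_{j-1})$.

\emph{Sweeps.} Consider each thread, other than that of $w_j$, that has a read in $T$ whose
source in $\gamma$ is $w_j$. Let $a$ be its first such read. Take the reads $b$ of $T$ on that
variable with $a\po_\gamma^*b$ and $\src_T(b)<w_j$. Change their sources to $w_j$ one at a time,
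\emph{from the last to the first}.

Each such $b$ has $\src_T(b)<w_j\le\src_\gamma(b)$. So it is unsettled before the change, and
(P1) is preserved. Since its source increases, (P3) needs checking only for pairs $b\lhd c$. The
read $b$ is not in $K(T)$, so $b\po_\gamma c$ by \eqref{eq:cases}. If $c$ is a write, then
$w_j<c$ by \eqref{eq:order}. If $c$ is a read, its source is already at least $w_j$, by the order
of the sweep. The reads that are $(j-1)$-ready do not change, and a changed read keeps the source
$w_j$ for the rest of the phase. Hence $K(T)$ never shrinks, and $(*_j)$ holds at the end.

\emph{Values and (P2).} Consider any $T$ that arises in phase $j$. Each nonempty thread of $T$
ends at or before some $w_i$ with $i\le j$. Each event of $K(T)$ is such a $w_i$, or precedes
one that is a release. The reads of $T$ before $w_i$ that are not late for it are $(i-1)$-ready,
and so settled. By (D2), the replay therefore has the shapes of $\gamma$ and gives $w_i$ its value
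in $\gamma$. If $w_i$ is a release, then by (D1) all reads before it are settled, and all events
before it are as in $\gamma$. In particular, shared writes do have the values assumed in the
replay, so a step changes no values outside its thread. A source in the reader's own thread precedes
the read, by (P1) and \eqref{eq:order}. Acquire reads are settled when appended. Thus $T$ is a
partial trace and satisfies (P2).

After phase $p$ all reads of $T$ are settled, and $T$ contains all shared writes of $\gamma$.
Append the remaining events with their sources in $\gamma$.
\end{proof}

\subsection{Following a Plan}

A partial trace $\pi$ of $\prog$ \emph{follows} a plan $T$ if each performed event of $\pi$
whose name occurs in $T$ has the same label and source as in $T$. We define a coherence order
$\prec_T$ on names. On each variable the initializer comes first, then the writes of $T$ in the
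order $<$, and then all other names, sorted by thread and within a thread by index.

\begin{lemma}
\label{lem:follow}
Let $T$ be a plan.
\begin{enumerate}
\item[(a)] Let $\rho$ be a run of a thread of $\prog$ in which every read named like a read of $T$
returns its value in $T$. Then $\rho$ contains the events of that thread in $T$, with the same
labels. It also contains the access that the thread performs next after them in $\prog'$, if any.
\item[(b)] If $\pi$ follows $T$ and has performed a release $u$ that is shared in $T$, then the run
up to $u$ is the same in $\pi$ and $\lift$, including sources.
\item[(c)] If $\pi$ follows $T$, then its events that are in $T$ are correct for $\prec_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\rho'$ be the run of $\prog'$ given by Lemma~\ref{lem:corr}. Its reads return the same
values as those of $\rho$. By determinism, it begins with the events of the thread in $T$.

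Each prefix in a partial trace $\pi$ that follows $T$ extends to a run as in (a). So the same
argument shows that if $a,b$ is a fixed pair of $\pi$ and $b$ is in $T$, then $a\po_\gamma b$.

(b) The events of $\lift$ up to $u$ lie in $K(T)$, so by (P2) they have the same labels and sources
in $T$. Since $\pi$ follows $T$ and the thread is deterministic, $\pi$ begins with them.

(c) Let $a\hb_\pi b$ be on the same variable, with $b$ in $T$. We claim that $a\lhd b$. If the path
stays in one thread, then $a,b$ is a fixed pair. Otherwise let $u\sw q$ be its last edge between
threads. Then $q=b$ or $q,b$ is a fixed pair, so $q\po_\gamma^*b$. Thus $q$ is an acquire read of $T$,
and is settled, and $u$ is shared in $T$. Applying (b) backwards along the path gives
$a\hb_\lift^*u$, which proves the claim. Now $a$ is in $T$ by \eqref{eq:cases}, and (P3) applies. If
$b$ is a write, the inequality is strict by (P1) and \eqref{eq:order}.
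\end{proof}

We say that $\tau$ \emph{fits} $T$ if it is a consistent trace of $\prog$, follows $T$, and has
$\Pub(\tau)=K(T)$. Such a trace contains all of $T$, by Lemma~\ref{lem:follow}(a). Its other events
may have nothing to do with $\gamma$. They matter because they constrain the coherence order, and so
could block a later swap. We will keep them correct for $\prec_T$.

\begin{lemma}
\label{lem:bad}
If $\tau$ fits $T$, then every event that is incorrect for $\prec_T$ is a read outside $T$.
\end{lemma}
\begin{proof}
Events of $T$ are correct by Lemma~\ref{lem:follow}(c). Let $b$ be a write outside $T$, and let
$a\hb b$ be on the same variable. By Lemma~\ref{lem:past}, $\src(a)$ is an initializer, a write in
$K(T)$, or a write of the thread of $b$. In the last case it has a smaller index than $b$, because
$\tau$ is consistent. In all cases $\src(a)\prec_T b$.
\end{proof}

\subsection{Advancing and Repairing}

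\begin{lemma}
\label{lem:swap}
Let $\tau$ fit a plan $T$ of Lemma~\ref{lem:plans}, and let all events outside thread $t$ be correct
for $\prec_T$. Suppose that one of the following holds.
\begin{itemize}
\item[(A)] $T'$ is the successor of $T$, and is obtained by appending a read $r$ of $t$ with source
$w$, or by changing the source of a read $r$ of $t$ to $w$.
\item[(B)] $T'=T$, the read $r$ is the first incorrect event of $t$, and $w$ is the $\prec_T$-greatest
write on its variable among the initializer, the writes of $t$ before $r$, and the published writes of
other threads.
\end{itemize}
Then $\Swap(\tau,r,w)$ returns a trace that fits $T'$, in which all events outside $t$ are correct
for $\prec_{T'}$. In case (B), so are the events of $t$ up to and including $r$.
\end{lemma}
\begin{proof}
The plans $T$ and $T'$ have the same write names and so define the same order $\prec$. The trace
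$\tau$ contains $r$ and $w$, in case (A) by Lemma~\ref{lem:follow}(a). The read $r$ is outside $T$ or
unsettled, so it is not in $K(T)=\Pub(\tau)$. If $w$ belongs to $t$, it has a smaller index than $r$.
Hence the call passes line~\ref{ln:guard}.

We view the call as starting from $\pi$ without $r$, and adding events one at a time, beginning with
$r$. The starting point is consistent, being part of $\tau$. It also follows $T'$. Outside $t$ the two
plans coincide. Within $t$ we use induction along the retained prefix: a write of $T'$ has its label in
$T'$ by Lemma~\ref{lem:follow}(a), and a read of $T'$ has the same source in both plans and hence its
value in $T'$.

We use two observations.
\begin{itemize}
\item[(O1)] An added event has no $\hb$-successor at that time, because pending writes are relaxed. So
$\hb$ stays irreflexive, and new constraints arise only on the variable of that event. Events outside
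$t$ have the same $\hb$-predecessors as in $\tau$, with the same sources, and so remain correct for
$\prec$.
\item[(O2)] All published writes outside $t$ lie in $U$, since $U$ contains the writes that precede its
releases. So, by Lemma~\ref{lem:past}, if a read $b$ is added with an available source, then every
$a\hb b$ on the same variable has an available or pending source.
\end{itemize}
We show by induction that each addition succeeds and that $\pi$ continues to follow $T'$. Let $b$ be
the event to be added, and $x$ its variable.

\emph{Suppose that the name of $b$ occurs in $T'$.} By Lemma~\ref{lem:follow}(a), $b$ has its shape in
$T'$, and its label in $T'$ if it is a write. A pending write of this name lies in
$K(T)\subseteq K(T')$. By (P2) it has the same label in both plans, so line~\ref{ln:match} does not
fail. If $b$ is a read, the first source tried is $\src_{T'}(b)$. For $b=r$ this is $w$. Otherwise it is
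the source of $b$ in $\tau$, which is available, being an initializer, a shared write of another thread,
or a write of $t$ of smaller index.

With this choice $\pi$ follows $T'$. The earlier accesses of $t$ to $x$ have smaller indices than $b$,
so they too are in $T'$. By Lemma~\ref{lem:follow}(c) and (O1), all events on $x$ are correct for
$\prec$. On the other variables the previous witness still serves. Hence $\pi$ is consistent and the
choice is accepted.

\emph{Suppose that the name of $b$ does not occur in $T'$.} Its index exceeds those of all accesses of
$t$ to $x$ in $T'$. Pending writes are in $T$, so no write to $x$ is pending. Take a witness for $\pi$.
If $b$ is a write, placing it last gives a witness for the extension. If $b$ is a read, then by (O2) the
greatest available write is a consistent source, so the search finds some source. If $b=r$, we are in
case (B). Then $\prec$ is itself a witness and $w$ is the greatest available write, so $r$ is accepted
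and is correct for $\prec$.

When $t$ terminates, it has performed all its events of $T'$, by Lemma~\ref{lem:follow}(a). So no write
is pending, and $\pi$ is a consistent trace that follows $T'$. By Lemma~\ref{lem:follow}(b), we have
$K(T')\subseteq\Pub(\pi)$, and $K(T')$ contains the $\po_\pi$-predecessors of its releases. The set
$K(T')$ also contains $\Pub(\tau)$, and contains $w$ if $w$ is in another thread. Hence it contains $U$
and every write shared in $\pi$. It follows that $\Pub(\pi)=K(T')\supseteq\Pub(\tau)$. The call passes
line~\ref{ln:final}, and its result fits $T'$.
\end{proof}

\begin{proof}[Proof of completeness in Theorem~\ref{thm:main}]
We show that for each plan $T$ of Lemma~\ref{lem:plans}, swaps lead from $\tau_0$ to a trace that fits
$T$ and whose events are all correct for $\prec_T$. For the empty plan, $\tau_0$ is such a trace. Let
$\tau$ be one for $T$, and let the successor $T'$ change thread $t$.

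We first reach a trace that fits $T'$ and has incorrect events only in $t$. If the step concerns a read,
Lemma~\ref{lem:swap}(A) provides it. If the step appends a write $e$, then $\tau$ itself fits $T'$, by
Lemma~\ref{lem:follow}(a). The orders $\prec_T$ and $\prec_{T'}$ differ only in the position of $e$. As
$e$ is not published, it is not the source of an event outside $t$, nor, by Lemma~\ref{lem:past}, of an
$\hb$-predecessor of one. So those events remain correct.

While $t$ has an incorrect event, the first one is a read by Lemma~\ref{lem:bad}, and we apply
Lemma~\ref{lem:swap}(B). Each application lengthens the correct prefix of the run of $t$. After at most
$n$ applications, all events are correct.

Finally, a trace that fits $\gamma$ gives every read of $\lift$ its value and source in $\lift$. By
determinism it equals $\lift$. Since $\Explore$ outputs every trace reachable by swaps, it outputs
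$\lift$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Adding or Removing Loads}

Consider three standard transformations of relaxed accesses.
\begin{itemize}
\item \emph{Load after load:} if the access before a load of $x$ is a load of $x$, replace the second
load by the value of the first.
\item \emph{Load after store:} if the access before a load of $x$ is a store to $x$, replace the load by
the stored value.
\item \emph{Load introduction:} insert a load whose result is not used.
\end{itemize}
Let programs come with a condition on their final registers that signals \emph{failure}. A checker
\emph{covers} one of these transformations if it meets two requirements. It reports a failure for
$\prog$ whenever applications of the transformation, followed by a reordering, yield a program that can
fail under sequential consistency (SC). It reports none when no consistent trace of $\prog$ fails. In the
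remaining cases it may answer either way, so it is free to allow or forbid thin-air behavior.

\begin{theorem}
\label{thm:lower}
The following hold for each of the three transformations, already for loop-free programs with three
threads, relaxed accesses, and values $0$ and $1$.
\begin{enumerate}
\item Unless $\mathrm{P}=\mathrm{NP}$, no checker that covers it runs in time polynomial in the size of
the program and its number of consistent traces.
\item A deterministic checker that covers it, and that learns about threads only by running them, needs
$2^k$ thread runs on some program with $O(k)$ accesses and at most $2k+2$ consistent traces.
\end{enumerate}
\end{theorem}
\begin{proof}
For a Boolean formula $\varphi(s_1,\dots,s_k)$, let $\prog_\varphi$ consist of the threads
\begin{align*}
t_1&:\quad \mathtt a:=z;\ \mathbf{if}\ \mathtt a=0\kw{then}A\kw{else}B\\
t_2&:\quad \mathtt c:=y;\ \mathbf{if}\ \mathtt c=1\kw{then}z:=1\\
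t_3&:\quad x_1:=1;\ \dots;\ x_k:=1 .
\end{align*}
It fails if $\mathtt a=1$. The $s_i$ are registers, the loops below are unrolled, and \textbf{stop}
terminates the thread.

\emph{Eliminations.} For load after load, let $\alpha_i$ be
``$\mathtt b:=x_i;\ \mathbf{if}\ \mathtt b=1\kw{then}\mathbf{stop}$''. For load after store, let it be
``$x_i:=0$''. Put
\begin{align*}
A:\quad&\mathbf{for}\ i=1,\dots,k\ \{\,\alpha_i;\ \mathtt b:=x_i;\
 \mathbf{if}\ \mathtt b=0\kw{then}\mathbf{stop}\,\};\ y:=1\\
B:\quad&\mathbf{for}\ i=1,\dots,k\ \{\,\alpha_i;\ \mathtt b:=x_i;\ s_i:=0;\\
&\qquad\mathbf{if}\ \mathtt b=0\kw{then}\{\mathtt b:=x_i;\ s_i:=1\};\
 \mathbf{if}\ \mathtt b=0\kw{then}\mathbf{stop}\,\};\\
&\mathbf{if}\ \varphi(s)\kw{then}y:=1 .
\end{align*}
Suppose that $s^*$ satisfies $\varphi$. For each $i$ with $s^*_i=1$, eliminate the first load after
$\alpha_i$ in $B$, which replaces it by $0$. Call the result $B'$. Say that a load in $\alpha_i$ is
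expected to return $0$, and that the next remaining load is expected to return $1$. As long as loads
return the expected values, $A$ and $B'$ perform the same accesses. If all loads do so, $B'$ computes
$s=s^*$, and both end with $y:=1$.

Let the new $t_1$ perform these common accesses first, until it has written $y$ or a load has returned an
unexpected value. It then reads $z$, and continues $A$ or $B'$ from the point reached. Only the load of $z$
has moved, so this is a reordering. Under SC, schedule each $x_i:=1$ just after $\alpha_i$, and run $t_2$
between $y:=1$ and the load of $z$. Then $\mathtt a=1$.

\emph{Introduction.} Let $A$ be $y:=1$, and let $B$ be
$s_1:=x_1;\dots;s_k:=x_k;\ \mathbf{if}\ \varphi(s)\kw{then}y:=1$. Introduce loads of $x_1,\dots,x_k$ at the
start of $A$. Let the new $t_1$ begin with these $k$ loads. If their values satisfy $\varphi$, it writes $y$
and then reads $z$. Otherwise it reads $z$ and writes $y$ if $\mathtt a=0$. This is a reordering. Under SC
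the $k$ loads can return any bits, so the program can fail if $\varphi$ is satisfiable.

\emph{Unsatisfiable formulas.} In all three constructions, $\mathtt a=1$ requires $z:=1$, which requires that
$t_1$ write $y$ in branch $B$. So if $\varphi$ is unsatisfiable, every consistent trace of $\prog_\varphi$ has
$\mathtt a=0$. Branch $A$ has at most $2k+1$ runs, and only one of them lets $t_2$ read $1$. In a consistent
trace the value of each read determines its source. Hence there are at most $2k+2$ consistent traces.

For (1), run the checker on $\prog_\varphi$ for the time that its bound allows for $2k+2$ traces. The formula
is unsatisfiable exactly if the checker stops in that time and reports no failure.

For (2), run the checker with $\varphi$ identically false. Each run of $t_1$ evaluates $\varphi$ at no more
than one point. After fewer than $2^k$ runs, some point $s^*$ is untested. The checker then gives the same
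answer for the formula satisfied only by $s^*$, although the required answers differ.
\end{proof}

\begin{corollary}
\label{cor:models}
Consider any semantics that assigns to each program a set of consistent traces, including those of its SC
executions. Suppose that neither reordering nor some one of the three transformations can introduce a failure
under this semantics. Unless $\mathrm{P}=\mathrm{NP}$, its traces cannot be listed in time polynomial in their
number and the size of the program.
\end{corollary}
\begin{proof}
Listing the traces and looking for a failure would give a checker that covers the transformation, within the
time excluded by Theorem~\ref{thm:lower}(1).
\end{proof}

The elimination case shows why Section~\ref{sec:complete} needs accesses to be preserved. After elimination, one
load of the compiled thread stands for loads of different names in the two branches, and finding the
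correspondence amounts to solving $\varphi$.

\subsection{Listing Only Realizable Traces}

\begin{proposition}
\label{prop:exact}
For programs over $k$-bit values, with $k$ part of the input, it is coNP-hard to decide whether a trace is
realizable, even if the program has only three consistent traces.
\end{proposition}
\begin{proof}
Let $\psi$ be a formula on $k$-bit values with $\psi(0)$ and $\psi(1)$ true. Consider the relaxed program
\[
\mathtt a:=x;\ \mathbf{if}\ \psi(\mathtt a)\kw{then}y:=1
\quad\parallel\quad
\mathtt b:=y;\ \mathbf{if}\ \mathtt b=1\kw{then}x:=1 .
\]
Its consistent traces have $(\mathtt a,\mathtt b)$ equal to $(0,0)$, $(0,1)$, or $(1,1)$. If $\psi$ is a
tautology, a reordering can write $y$ first, and the third trace is realizable. Otherwise each thread has a run
without its write, so in every reordering both threads read first. In the third trace, whichever write is
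enumerated first then has a late read, and some value of this read suppresses the write. This violates (D2).
\end{proof}

\section{Related Work}

Weak traces and the use of saturation to explore them are taken from Abdulla et al.~\cite{tracer}. Tun\c{c} et
al.~\cite{tunc} give faster consistency tests, which also cover relaxed accesses. GenMC~\cite{genmc} and
TruSt~\cite{trust} explore optimally under models such as RC11~\cite{rc11} that forbid cycles in
${\po}\cup{\rf}$. They handle more primitives than we do, and TruSt needs only polynomial space. The checker of
Abdulla et al.\ for POWER~\cite{power} and HMC~\cite{hmc} allow cycles, but rely on the syntactic dependencies of
one given program. Theorem~\ref{thm:main} covers all reorderings of a program at once.

\textsc{CDSChecker}~\cite{cds} sends values of later writes back to earlier reads, and discards executions in
which these values are not confirmed. The closest work is that of Moiseenko et al.\ on WMC~\cite{wmc}. They
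observe that the promising semantics~\cite{promising} and Weakestmo~\cite{weakestmo} hinder model checking, and
strengthen the latter to make it checkable while retaining local transformations. The later model
XMM~\cite{xmm} builds cyclic executions by re-execution, and comes with a sound checker. We know of no polynomial
bound per trace for these tools. Corollary~\ref{cor:models} turns the observation of~\cite{wmc} into a lower bound
for all semantics that validate the transformations in question. It differs from the hardness of testing a single
execution~\cite{howhard}: in our setting each consistency test is polynomial, and the hard instances have few
traces.

Justifying an execution by a chain of other executions goes back to the Java memory model~\cite{jmm}, and is also
the basis of XMM. Pending writes resemble promises~\cite{promising}, and the sequence of plans is inspired by the
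traversal of IMM executions in~\cite{imm}. Listing solutions by local moves between them is a standard enumeration
technique~\cite{feedback}. What we add is a family of only quadratically many deterministic moves, and the proof
that it reaches all realizable traces. The criteria in Section~\ref{sec:grounded} follow Jeffrey and
Riely~\cite{jeffrey} and Kang et al.~\cite{promising}. Other work excludes thin-air values by calculating semantic
dependencies~\cite{pomsets,episodic}. We do not claim that grounded traces exclude every behavior that has been
called thin-air.

\section{Conclusions and Future Work}

We have answered the question of~\cite{tracer} about speculation for programs of loads and stores. Swapping finds
all behaviors of access-preserving compilers on dependency-respecting hardware, in polynomial time per trace and
with two guarantees against thin-air values. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm does so once the compiler
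may also eliminate redundant loads or introduce unused ones.

Three questions remain. Elimination of overwritten stores is covered by neither our algorithm's guarantee nor our
lower bound. Read-modify-writes need a new idea, because threads that use them cannot all run in isolation. It is
also open whether the table of traces can be replaced by polynomial space. We have not implemented the algorithm,
and have made no attempt to lower the degree of its polynomial.

\end{document}
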